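# Covariance selection without mixing: a determinant correlation for Gaussian and Gaussian-divisible linear processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a correlation coefficient from determinants of Toeplitz data matrices. It obeys a Bernstein type inequality whose constants do not depend on the spectrum. This holds for stationary Gaussian processes, and for linear processes whose independent innovations are sums of a Gaussian and a log-Sobolev variable, provided each series has a nonsingular covariance matrix.

Thresholding the coefficient recovers the zero pattern of the ordinary correlation matrix at the independent-sample separation $(\log p/n)^{1/2}$ in two settings. In the first, the series share an arbitrary unknown autocorrelation function. In the second, their spectra and coherence shapes range over compact classes, the coherences stay away from one, and no cospectrum changes sign. For non-Gaussian data, selection also requires a weak lower bound on the eigenvalues of the autocorrelation matrices. No mixing, rate of decay or spectral smoothness is assumed.

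*Keywords:* Bernstein type inequality, Covariance selection, Long memory, Nonsense correlation, Random Toeplitz matrix

## 1. Introduction

Large correlation matrices are often estimated from persistent time series. Let $X_t=(X_{1t},\dots,X_{pt})^T$, $1\le t\le n$, be a stretch of a centred stationary process with covariance matrix $\Sigma=(\sigma_{ij})$ and correlation matrix $\Gamma=(\rho_{ij})$. Covariance selection is the recovery of
$$G=\{(i,j):\rho_{ij}\ne0,\ 1\le i<j\le p\}.\tag{1}$$
Its difficulty is measured by the separation $k=k(n,p)$, a lower bound for $|\rho_{ij}|$ on $G$.

For independent observations the standard method is thresholding (Bickel and Levina, 2008; Cai and Liu, 2011). Jiang (2013) showed that thresholding sample correlations succeeds when $k$ is a large multiple of $(\log p/n)^{1/2}$, and can fail when the multiple is small. That paper extended the positive result to stretched-exponentially mixing sequences, with $\log p=O(n^a)$ for a certain $a<1$. Chen et al. (2013) used functional dependence measures instead, and Zhang and Gao (2026) used long-run variance thresholds under mixing. Zhou (2014) treated a common autocorrelation matrix under sparsity conditions.

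The closest work is that of Shu and Nan (2019), who allowed linear processes with long memory. If autocorrelations decay like $t^{-\alpha}$ with $\alpha<1/2$, their separation is of order $(\log p)/n^{\alpha}$. The obstacle goes back to Yule (1926): independent but persistent series have large sample correlations (see also Ernst et al., 2017). Prewhitening and spectral normalization remove this effect asymptotically for a fixed pair with regular spectra (Haugh, 1976; Hong, 1996; Shao, 2009).

We ask whether the loss under strong serial dependence belongs to the data or only to the sample correlation coefficient. For the processes considered here, it belongs to the coefficient. Section 2 introduces a replacement, with no bandwidth or model order, that concentrates at the independent-sample rate uniformly over spectra. It gives optimal selection when the series share an autocorrelation function. Section 3 treats series with different spectra. For fractional noises with memory parameters $|d_i|\le d_0$, where $1/4<d_0<1/2$, and under the conditions of that section, the separation falls from $(\log p)/n^{1-2d_0}$ to $(\log p/n)^{1/2}$.

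Unlike Jiang (2013) and Shu and Nan (2019), we require a Gaussian component in the data, and our selection results restrict the cross-dependence. Some restriction of the second kind is unavoidable once autocorrelations are free. If $X_t=\varepsilon_t+(-1)^tW$, with $\varepsilon_t$ standard Gaussian white noise, the whole sample says no more about $\mathrm{cov}(W)$ than one draw of $W$ does.

## 2. Covariance selection by thresholding a determinant correlation matrix

Dropping one observation if necessary, let $n=2m-1\ge3$. For $u\in\mathbb R^n$ define
$$A(u)=(u_{m+j-l})_{1\le j,l\le m},\qquad S(u)=A(u)^TA(u)+A(u)A(u)^T,\qquad \ell(u)=\frac1m\log\det S(u).$$
Up to a factor, $S(u)$ is the forward–backward sample autocovariance matrix of order $m$. Since $\ell(cu)=\ell(u)+\log c^2$, the function $\ell$ scales like a log-variance. Put $\tilde u=e^{-\ell(u)/2}u$, $\psi(b)=2b/(1+b^2)$ and
$$b(x,y)=\frac1\pi\int_0^\pi\ell(x\cos\theta+y\sin\theta)\sin2\theta\,d\theta .$$
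With $X^{(i)}=(X_{i1},\dots,X_{in})^T$, the *determinant correlation* and the selected set are
$$r_{ij}=\psi\{b(\tilde X^{(i)},\tilde X^{(j)})\},\qquad \hat G(v)=\{(i,j):|r_{ij}|\ge v,\ i<j\}.\tag{2}$$

By Lemma 1 in the Appendix, $r_{ij}$ can be computed from the roots of one polynomial of degree $2m$. If $\ell(u)$ is replaced by $\log|u|^2$, then (2) gives the usual uncentred sample correlation. Building a correlation from a scale estimator is an idea of Gnanadesikan and Kettenring (1972). Our scale is related to the averaged log-periodogram of Davis and Jones (1968).

The process may change with $n$ and $p$. We use the following conditions.

**Condition 1.** Each $T_i=\mathrm{cov}(X^{(i)})$ is nonsingular, and one of the following holds.

(a) $(X_t)$ is a centred stationary Gaussian process.

(b) $X_t=\sum_{j\in\mathbb Z}B_j\varepsilon_{t-j}$ with $\sum_j\|B_j\|_F^2<\infty$. The vectors $\varepsilon_t$ are i.i.d. and have independent coordinates of mean 0 and variance 1. Each coordinate is the sum of a $N(0,\delta)$ variable, $\delta>0$, and an independent variable $e$ satisfying the log-Sobolev inequality $\mathrm{Ent}\{g(e)^2\}\le2L\,Eg'(e)^2$ for smooth $g$.

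Case (b) allows skewed and multimodal innovations. It covers any bounded variable plus independent Gaussian noise of any positive variance (Zimmermann, 2013). In this section, the positive constants $c,C$ are absolute in case (a) and depend only on $\delta,L$ in case (b).

**Condition 2.** In case (b), $\kappa_i=\sigma_{ii}/\lambda_{\min}(T_i)\le\exp(Ln^{1/40})$ for all $i$. Nothing is required in case (a).

**Condition 3.** $\mathrm{cov}(X_s,X_t)=\gamma(s-t)\Sigma$ for some unknown autocorrelation function $\gamma$.

**Theorem 1.** *Under Condition 1 there are nonrandom numbers $\varrho_{ij}\in[-1,1]$ such that*
$$\mathrm{pr}(|r_{ij}-\varrho_{ij}|\ge v)\le6\exp(-cnv^2),\qquad v>0.$$
*If $(X^{(i)},X^{(j)})$ and $(X^{(i)},-X^{(j)})$ have the same law, then $\varrho_{ij}=0$. Under Conditions 1–3, $\varrho_{ij}=\rho_{ij}$ in case (a), and $|\varrho_{ij}-\rho_{ij}|\le Cn^{-21/40}$ in case (b).*

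In particular, two independent Gaussian series satisfying Condition 1 have determinant correlation of order at most $n^{-1/2}$, whatever their two spectra.

**Theorem 2.** *Suppose Conditions 1–3 hold and $|\rho_{ij}|\ge k$ on $G$. For $0<v<k$,*
$$\mathrm{pr}\{\hat G(v)=G\}\ge1-Cp^2\exp[-cn\{v\wedge(k-v)\}^2].$$
*Hence, if $p\to\infty$ and $k\ge(C_1\log p/n)^{1/2}$ with $C_1>8/c$, then $\mathrm{pr}\{\hat G(k/2)=G\}\to1$.*

Unknown means and unit roots can be handled by applying these results to first differences, since the spectrum is allowed to vanish.

The next theorem shows that the rate is optimal for every $\gamma$, even among procedures that know $\gamma$.

**Theorem 3.** *Let $\gamma$ have a nonsingular $n\times n$ autocorrelation matrix. Let $p\to\infty$, $\log p/n\to0$ and $k=(C_2\log p/n)^{1/2}$ with $0<C_2<2$. For any estimator $\hat G$, the infimum of $\mathrm{pr}(\hat G=G)$ over Gaussian processes satisfying Condition 3 with this $\gamma$ and separation $k$ tends to 0.*

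Condition 1 cannot be replaced by stationarity and light tails, even when $k=1$.

**Theorem 4.** *Consider strictly stationary processes in which each $X_{it}$ is uniform on $\{-1,1\}$ and any two component series are independent or identical. If $p/n\to\infty$, then for any estimator $\hat G$ the infimum of $\mathrm{pr}(\hat G=G)$ over this class tends to 0.*

## 3. Extension to series with different spectra

Write $\langle g\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}g(\omega)\,d\omega$. Let $f_i$ and $f_{ij}$ be the spectral and cross-spectral densities, normalized so that $\langle f_i\rangle=\sigma_{ii}$. On spectral densities with integrable logarithm we use the metric
$$\langle|f-g|\rangle+\langle|\log f-\log g|\rangle .\tag{3}$$
Fix a set $\mathcal F$ that is compact in this metric, a compact set $\mathcal C\subset L^2$ of even functions with values in $[-1,1]$, and $\tau_0<1$.

**Condition 4.** After each series is rescaled so that $\langle\log f_i\rangle=0$, we have $f_i\in\mathcal F$ and, for $i\ne j$,
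$$\mathrm{Re}\,f_{ij}=\tau_{ij}\chi_{ij}(f_if_j)^{1/2},\qquad \chi_{ij}\in\mathcal C,\quad0\le\tau_{ij}\le\tau_0 .$$

The spectra may be unbounded, may have zeros and may be nowhere continuous. For instance, $\mathcal F$ may be any finite set of spectral densities with integrable logarithms. With the scaling of Condition 4, define
$$\beta_{ij}=\Big\langle\frac{2\,\mathrm{Re}\,f_{ij}}{f_i+f_j+2\{f_if_j-(\mathrm{Re}\,f_{ij})^2\}^{1/2}}\Big\rangle .$$

**Theorem 5.** *Under Conditions 1, 2 and 4, uniformly over processes and pairs as $n\to\infty$,*
$$\varrho_{ij}=\psi(\beta_{ij})+o(\tau_{ij}+n^{-1/2}).\tag{4}$$
*Suppose also that no member of $\mathcal C$ changes sign or is the zero function. Then there are $c_0,C_1>0$, depending only on $\mathcal F,\mathcal C,\delta,L$, with the following property. If $|\rho_{ij}|\ge k\ge(C_1\log p/n)^{1/2}$ on $G$, then $\mathrm{pr}\{\hat G(c_0k)=G\}\to1$ as $n,p\to\infty$.*

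For two examples, let $\xi_t$ be a linear transformation of the innovations $\varepsilon_t$ of Condition 1(b), with positive variances and with off-diagonal correlations at most $\tau_0$ in absolute value.

(i) Let the $i$th series be $\xi_{it}$ fractionally integrated to order $d_i$, where $|d_i|\le d_0<1/2$. Then $f_i=|1-e^{i\omega}|^{-2d_i}$, $\chi_{ij}=\pm\cos\{(d_i-d_j)(\pi-|\omega|)/2\}$ and $\kappa_i=O(n)$.

(ii) Let $X_{it}=a_iX_{i,t-1}+\xi_{it}$, where $|a_i|\le a_0<1$. The cospectrum has constant sign because $1+a_ia_j-(a_i+a_j)\cos\omega>0$.

Both parts of Theorem 5 apply in each example. We have not optimized any constants or studied the method numerically.

## Appendix A. Technical details

For a stretch $U\in\mathbb R^n$ of a scalar stationary process, let $\kappa=\mathrm{var}(U_1)/\lambda_{\min}\{\mathrm{cov}(U)\}$. Let $T_N(f)$ be the $N\times N$ covariance matrix with spectral density $f$, and let $h(f)=E\ell(U)$ for $U\sim N(0,T_n(f))$. The *stack* of $A$ is the $2m\times m$ matrix with blocks $A$ and $A^T$. Its Gram matrix is $A^TA+AA^T$.

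We use one consequence of eigenvalue interlacing. If symmetric matrices $S,S'$ have spectra in $[x,y]$ and $\phi$ is increasing, then
$$|\mathrm{tr}\,\phi(S)-\mathrm{tr}\,\phi(S')|\le\mathrm{rank}(S-S')\{\phi(y)-\phi(x)\}.\tag{A.1}$$

Put $w_\theta=(\cos\theta,\sin\theta)^T$. For a nonzero positive semidefinite $2\times2$ matrix $F$, put $\beta(F)=2F_{12}/\{\mathrm{tr}F+2(\det F)^{1/2}\}$. If $F$ is a correlation matrix, then $\psi\{\beta(F)\}=F_{12}$.

**Lemma 1.** *We have $\pi^{-1}\int_0^\pi\log(w_\theta^TFw_\theta)\sin2\theta\,d\theta=\beta(F)$. If $\ell(x)$ is finite, then*
$$|b(x,y)|\le1,\qquad |b(e^sx,e^{s'}y)-b(x,y)|\le|s-s'|,$$
$$\frac1\pi\int_0^\pi\ell(x\cos\theta+y\sin\theta)\,d\theta\ge\ell(x)-\log4 .$$

*Proof.* Let $a=\{\mathrm{tr}F+2(\det F)^{1/2}\}/4$ and $z=(F_{11}-F_{22}-2iF_{12})/(4a)$. Then $|z|\le1$ and $w_\theta^TFw_\theta=a|1+ze^{2i\theta}|^2$. The Fourier series of the logarithm gives the identity. It also shows that the mean of the logarithm is $\log a\ge\log(F_{11}/4)$.

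The function $w\mapsto\det S(w_1x+w_2y)$ is a nonzero, nonnegative binary form of degree $2m$. It therefore equals $\prod_{j=1}^mw^TF_jw$ with each $F_j$ positive semidefinite. This gives the last inequality, and $b(x,y)=m^{-1}\sum_j\beta(F_j)\in[-1,1]$. Rescaling replaces $\beta(F)$ by
$$\frac{2F_{12}}{e^{s-s'}F_{11}+e^{s'-s}F_{22}+2(\det F)^{1/2}}.\tag{A.2}$$
In absolute value, the derivative of (A.2) in $s-s'$ is at most (A.2) itself, and hence at most 1. ∎

The next proposition is the source of uniformity in the spectrum. Martingale arguments based on low-rank changes are standard for random matrices; see Guntuboyina and Leeb (2009). Here we apply them to frequencies.

**Proposition 1.** *If a scalar process satisfies Condition 1, then $\ell(U)$ is integrable and*
$$E\exp[\lambda m\{\ell(U)-E\ell(U)\}]\le\exp(Cn\lambda^2),\qquad|\lambda|\le1/16.\tag{A.3}$$
*In case (a), the same holds for $\ell(x+U)$ for every fixed $x\in\mathbb R^n$.*

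*Proof.* Let $\xi\sim N(0,1)$ and $z\in\mathbb C$. Then $E|\xi-z|^{\pm1/2}\le C(1+|z|)^{\pm1/2}$. For the negative exponent, split at $|\xi-z|=(1+|z|)/2$ and note that the normal density is at most $Ce^{-c|z|^2}$ on the inner part.

Let $R$ be a nonzero polynomial of degree at most 4, with roots $z_j$. Then $\log|R(\xi)|$ is a constant plus
$$Y=\sum_j\log\frac{|\xi-z_j|}{1+|z_j|}.$$
Hölder's inequality gives $Ee^{|Y|/8}\le C$. Since $e^x\le1+x+x^2e^{|x|}$,
$$E\exp[\lambda\{\log|R(\xi)|-E\log|R(\xi)|\}]\le e^{C\lambda^2},\qquad|\lambda|\le1/16,\tag{A.4}$$
uniformly in $R$. Also, $E\log|R(\xi)|$ is at least the log-modulus of the leading coefficient minus $C$. By induction on the number of variables, a nonzero polynomial in independent normal variables, of degree at most 4 in each, has integrable log-modulus.

*Case (a).* The autocorrelations at lags $0,\dots,n-1$ lie in the convex hull of the curve $\omega\mapsto(\cos\omega t)_{0\le t<n}$. By Carathéodory's theorem they are a convex combination of $n$ points of this curve. We may therefore write
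$$U=\sum_{j=1}^{2n}\xi_ju^{(j)},$$
where the $\xi_j$ are independent standard normal variables and each $u^{(j)}$ is a fixed sinusoid.

If $u$ is a sinusoid of frequency $\omega$, all rows and columns of $A(u)$ lie in the span of $(\cos\omega l)_l$ and $(\sin\omega l)_l$. Its stack thus has rank at most 2. Hence each $m\times m$ minor of the stack of $A(x+U)$ has degree at most 2 in each $\xi_j$. By the Cauchy–Binet formula, $\det S(x+U)$ has degree at most 4 in each $\xi_j$. It is not the zero polynomial, because the $u^{(j)}$ span $\mathbb R^n$ and $S=2I$ at the $m$th unit vector.

Let $Z=m\ell(x+U)$, and let $E_j$ integrate out $\xi_j$ alone. The $j$th Doob martingale difference of $Z$ is $E(Z-E_jZ\mid\xi_1,\dots,\xi_j)$. By Jensen's inequality and (A.4), its conditional moment generating function is at most $e^{C\lambda^2}$. Multiplying the $2n$ bounds proves the claim.

*Case (b).* With $T=\mathrm{cov}(U)$, write $U=T^{1/2}(\delta^{1/2}W+Qe)$. Here $W\sim N(0,I_n)$, the sequence $e$ of remaining parts of the innovations is independent of $W$, and $Q$ has orthonormal rows. Case (a) applies conditionally on $e$. Define
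$$M(y)=E\,m\ell\{T^{1/2}(\delta^{1/2}W+y)\}.$$
The gradient of $M$ is $\delta^{-1/2}$ times the covariance of the integrand with $W$. By case (a) the integrand has variance at most $Cn$ for every $y$. Thus $|\nabla M|^2\le Cn/\delta$.

A $K$-Lipschitz function of independent variables with log-Sobolev constant $L$ has centred moment generating function at most $\exp(LK^2\lambda^2/2)$ (Ledoux, 2001, Chapter 5). This applies to $M(Qe)$, by truncating the $L^2$-convergent series $Qe$ and using Fatou's lemma. Combining it with the conditional bound gives (A.3). ∎

The following lemma uses the averaging idea of Wegner (1981).

**Lemma 2.** *Under Condition 1, if $\mathrm{var}(U_1)=1$, then $\mathrm{pr}[\lambda_{\min}\{S(U)\}\le x]\le Cm(\kappa x)^{1/2}$. Both extreme eigenvalues $\lambda$ of $S(U)$ satisfy $E|\log\lambda|\le C\log(n\kappa)$.*

*Proof.* We have $S\succeq(A+A^T)^2/2$. The matrix $A+A^T$ is $2U_mI$ plus a symmetric matrix determined by the other coordinates of $U$. Condition on those coordinates, and also on $e$ in case (b). Then $U_m$ is normal with variance at least $c/\kappa$. The event in question confines $U_m$ to $m$ intervals of length $(2x)^{1/2}$, which proves the first claim. The second follows from the first and $E\,\mathrm{tr}S(U)=2m^2$. ∎

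The next lemma is a form of the low-rank structure used in fast Toeplitz solvers (Martinsson et al., 2005). A *band* is a set $J=\{\omega:|\omega|\in J^+\}$, where $J^+\subset[0,\pi]$ is an interval. Let $\mathcal V_J\subset\mathbb R^N$ be spanned by the sinusoids whose frequencies lie in $J$ and are multiples of $2\pi/N$. Disjoint bands give orthogonal spaces.

**Lemma 3.** *For $N\le n$ and $0<\zeta<1$ there is a real subspace $\mathcal W_J\supset\mathcal V_J$, with at most $C\log n\,\log(n/\zeta)$ extra dimensions, whose orthogonal projection $P_J$ satisfies*
$$|(I-P_J)(e^{i\omega t})_{0\le t<N}|\le\zeta,\qquad\omega\in J.$$

*Proof.* By conjugation it suffices to treat $\omega\in J^+$. Let $y(\omega)$ be the component of $(e^{i\omega t})_t$ orthogonal to $\mathcal V_J$. Its Fourier coordinates are
$$N^{-1/2}\,\frac{1-e^{iN\omega}}{1-e^{i(\omega-\omega_l)}},$$
where $\omega_l$ runs over the Fourier frequencies outside $J$.

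Cover $J^+$ by two end intervals of length at most $1/N$ and $O(\log n)$ further intervals. Choose each further interval so that its distance from the ends of $J^+$ is at least its length and at least $1/N$. For each covering interval, consider the complex disc about its midpoint whose radius is its length. On an end disc, $y$ is analytic with norm at most $CN$. On the other discs the same holds for $y(\omega)/(1-e^{iN\omega})$.

By Cauchy's estimates, $O(\log(n/\zeta))$ Taylor terms give error at most $\zeta/2$ on each interval. Adjoin the real and imaginary parts of all these Taylor coefficients to $\mathcal V_J$. ∎

We now show that $E\ell(U)$ hardly depends on the law of the innovations. Smoothing by a Gaussian component and interpolation by cumulants are borrowed from random matrix theory (Johansson, 2001; Lytova and Pastur, 2009). To obtain an error below $n^{-1/2}$, we apply them separately to each term of a dyadic decomposition in frequency.

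**Proposition 2.** *Let $U$ satisfy Condition 1(b), with spectral density $f$, and put $\Lambda=\log(n\kappa)$. Then*
$$|E\ell(U)-h(f)|\le C\Lambda^3(n^{2/5}+\Lambda^2)/n .$$

*Proof.* Assume $\langle f\rangle=1$. We compare the given innovations with standard normal ones.

*Step 1: regularization.* Put $\eta=(n^4\kappa)^{-1}$ and $\Psi(A)=\log\det\{I+(A^TA+AA^T)/\eta\}$. For either law of the innovations, Lemma 2 gives
$$0\le E\Psi\{A(U)\}+m\log\eta-mE\ell(U)\le m\int_0^\infty Cm(\kappa x)^{1/2}\frac{\eta\,dx}{x(x+\eta)}\le C .$$
It therefore suffices to compare $E\Psi\{A(U)\}$ under the two laws. Since $\Psi$ is the sum of $\log(1+s^2/\eta)$ over the singular values $s$ of the stack,
$$|\Psi(A)-\Psi(A')|\le(2m/\eta)^{1/2}\|A-A'\|_F.\tag{A.5}$$

*Step 2: decomposition.* For $K=1,2,4,\dots$, up to the power of two in $[n,2n)$, partition $[0,\pi]$ dyadically into $K$ intervals and form the corresponding bands. Let $U^J$ be obtained from $U$ by multiplying the transfer function by the indicator of $J$. If $J$ splits into $J'$ and $J''$, put
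$$\Delta_J=\Psi\{A(U^{J'}+U^{J''})\}-\Psi\{A(U^{J'})\}-\Psi\{A(U^{J''})\}.$$
At the last level put $\Delta_J=\Psi\{A(U^J)\}$. Then $\Psi\{A(U)\}=\sum_J\Delta_J$.

Apply Lemma 3 with $\zeta=\eta^{1/2}n^{-3}$, so that there are at most $C\Lambda^2$ extra dimensions. If $V$ is a stretch of $U^J$ of length $N$, read in either direction, then
$$E|(I-P_J)V|^2=\mathrm{tr}\{(I-P_J)T_N(1_Jf)\}\le\zeta^2.\tag{A.6}$$
The left side is the squared Hilbert–Schmidt norm of a linear map of the innovations. If we substitute a deterministic sequence $\varepsilon\in\ell^2$ for the innovations, we therefore have $|(I-P_J)V|\le\zeta|\varepsilon|$. In the same way, $\|A(U^J)\|_F\le n|\varepsilon|$.

Take $N=m$, and let $\Pi_J$ project onto $\mathcal V_J$. The rows and columns of $A=A(U^J)$ are such stretches, so
$$\|A-P_JAP_J\|_F\le2m^{1/2}\zeta|\varepsilon|,\qquad\mathrm{rank}(P_JAP_J-\Pi_JA\Pi_J)\le C\Lambda^2 .$$
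The function $\Psi$ is additive over matrices supported on the orthogonal spaces $\mathcal V_{J'}$ and $\mathcal V_{J''}$. At the last level, $\dim\mathcal V_J\le2$. Hence (A.1) and (A.5) give, for every band and every $\varepsilon\in\ell^2$,
$$|\Delta_J|\le C\Lambda^2\log(2+n^2|\varepsilon|^2/\eta)+Cn^{-2}|\varepsilon|\le C\Lambda^3(1+|\varepsilon|/n).\tag{A.7}$$

*Step 3: reduction of dimension.* Fix $J$ at level $K$, and now take $N=n$. In the definition of $\Delta_J$, replace $U^{J'}$ and $U^{J''}$ by $P_{J'}U^{J'}$ and $P_{J''}U^{J''}$. At the last level, replace $U^J$ by $P_JU^J$. By (A.5) and (A.6), the change is at most $Cn^{-2}$ in expectation, and at most $Cn^{-2}|\varepsilon|$ for deterministic $\varepsilon$. There are fewer than $4n$ bands, so the total expected change is $O(1/n)$.

The modified term has the form $\Phi(Q\varepsilon)$, where $Q$ has
$$\nu\le\min\{2n,\ C(n/K+\Lambda^2)\}$$
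orthonormal rows. Each row, as a sequence in time, has Fourier transform supported in $J$. Taking $\varepsilon=Q^Tx$ in (A.7) shows that $|\Phi(x)|\le C\Lambda^3(1+|x|/n)$. In particular, $E|\Phi(Q\varepsilon)|\le C\Lambda^3$ under both laws.

Let $q_\alpha$ be the columns of $Q$, where $\alpha$ indexes time and innovation coordinate. The band has normalized measure $1/K$, so Fourier inversion and the Cauchy–Schwarz inequality give $|q_\alpha|^2\le1/K$. Moreover,
$$\sum_\alpha|q_\alpha|^2=\sum_{\alpha,\alpha'}(q_\alpha^Tq_{\alpha'})^2=\nu .$$
Let $c_{j,\alpha}$ be the $j$th cumulant of $e_\alpha$, and put $M_j=\sum_\alpha c_{j,\alpha}q_\alpha^{\otimes j}$. The log-Sobolev inequality bounds the moments of $e_\alpha$. In the Hilbert–Schmidt norm we obtain
$$\|M_4\|^2\le C\sum_{\alpha,\alpha'}(q_\alpha^Tq_{\alpha'})^4\le C\nu K^{-2},\qquad\sum_\alpha|q_\alpha|^5\le\nu K^{-3/2}.\tag{A.8}$$

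The cumulants do not depend on time. Hence $M_3=0$ unless three frequencies in $J$ sum to zero modulo $2\pi$. This can happen only for the first two bands and the band containing $2\pi/3$. Call these bands exceptional.

*Step 4: interpolation.* Let $\bar\Phi(x)=E\Phi(x+\delta^{1/2}W)$, where $W\sim N(0,I_\nu)$. Bessel's inequality for Hermite polynomials gives, for $j\le5$,
$$\|\nabla^j\bar\Phi(x)\|\le\{j!\,\delta^{-j}E\Phi(x+\delta^{1/2}W)^2\}^{1/2}\le C\Lambda^3(1+|x|/n).\tag{A.9}$$
Let $e'$ be an independent sequence of $N(0,1-\delta)$ variables, and put $y_s=Q\{s^{1/2}e+(1-s)^{1/2}e'\}$. The two expectations to be compared are $E\bar\Phi(y_1)$ and $E\bar\Phi(y_0)$. For $0<s<1$,
$$\frac d{ds}E\bar\Phi(y_s)=\frac12\sum_\alpha E\big[\{s^{-1/2}e_\alpha-(1-s)^{-1/2}e'_\alpha\}\,q_\alpha^T\nabla\bar\Phi(y_s)\big].$$

The identity
$$Ee_\alpha\varphi(e_\alpha)=\sum_{j=1}^3\frac{c_{j+1,\alpha}}{j!}E\varphi^{(j)}(e_\alpha)$$
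holds for cubic $\varphi$. By Taylor's formula, it holds with error $O(H)$ whenever $|\varphi^{(4)}(x)|\le H(1+|x|)$. Apply it to $\varphi(x)=E\{q_\alpha^T\nabla\bar\Phi(y_s)\mid e_\alpha=x\}$. By (A.9), we may take $H=Cs^2\Lambda^3|q_\alpha|^5$. The term $j=1$ cancels against Gaussian integration by parts in $e'_\alpha$. What remains is
$$\frac d{ds}E\bar\Phi(y_s)=\frac{s^{1/2}}4M_3\cdot E\nabla^3\bar\Phi(y_s)+\frac s{12}M_4\cdot E\nabla^4\bar\Phi(y_s)+O\Big(\Lambda^3\sum_\alpha|q_\alpha|^5\Big).$$
By (A.8) and (A.9), a band that is not exceptional contributes at most $C\Lambda^3(\nu^{1/2}K^{-1}+\nu K^{-3/2})$.

*Step 5: summation.* Use the bound $C\Lambda^3$ for exceptional bands and for all bands with $K\le n^{2/5}$. Summing over dyadic $K<2n$, the total is at most
$$C\Lambda^3\Big[n^{2/5}+\log n+\sum_{K>n^{2/5}}\big\{(n/K)^{1/2}+\Lambda+nK^{-3/2}+\Lambda^2K^{-1/2}\big\}\Big]\le C\Lambda^3(n^{2/5}+\Lambda^2).$$
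Dividing by $m$ completes the proof. ∎

The last proposition identifies $h$. We use Szegő's theorem in the following form (Simon, 2005, Chapters 1 and 2). Let $\log f$ be integrable, and let $s_q$ be the minimum of $\langle|a(e^{i\omega})|^2f\rangle$ over polynomials $a$ of degree at most $q$ with $a(0)=1$. Then $s_q$ decreases to $\exp\langle\log f\rangle$, the minimizer has no zeros on the unit circle, and $\det T_n(f)=\prod_{q<n}s_q$. Thus $n^{-1}\log\det T_n(f)$ decreases to $\langle\log f\rangle$. By Dini's theorem, the convergence is uniform on sets compact in the metric (3).

**Proposition 3.** *Let $\mathcal F,\mathcal C,\tau_0$ be as at the start of Section 3. Uniformly over $f\in\mathcal F$, $\chi\in\mathcal C$ and $0\le\tau\le\tau_0$,*
$$h(f)-h(1)=\langle\log f\rangle+o(1),\tag{A.10}$$
$$h\{(1+\tau\chi)f\}-h(f)=\langle\log(1+\tau\chi)\rangle+o(\tau+n^{-1/2}).\tag{A.11}$$

*Proof. Step 1: $\log\kappa=o(n^{1/2})$ uniformly on $\mathcal F$.* Fix $0<\zeta<1/2$. By compactness there is $M$ such that $\langle(-\log f-M)_+\rangle\le\zeta^2$ on $\mathcal F$. Let $a$ be the outer function with $|a|^2=f$, and put $r=1-\zeta n^{-1/2}$. The Poisson formula gives
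$$\log|a(re^{i\omega})|^2\ge-M-2\zeta^2/(1-r).$$
If $u$ is a polynomial of degree less than $n$ with $\langle|u|^2\rangle=1$, then
$$\langle|u|^2f\rangle\ge\langle|(ua)(re^{i\omega})|^2\rangle\ge r^{2n}\min_\omega|a(re^{i\omega})|^2\ge\exp(-M-6\zeta n^{1/2}).$$
Since $\langle f\rangle$ is bounded on $\mathcal F$ and $\zeta$ is arbitrary, the claim follows.

*Step 2: finite filters.* Let $R$ range over cosine polynomials of degree at most a fixed $q$, bounded above and below by fixed positive constants. We claim that, uniformly,
$$h(Rf)-h(f)=\langle\log R\rangle+o(n^{-1/2}).\tag{A.12}$$
By the Fejér–Riesz theorem, $R=|\sum_{l=0}^qa_le^{il\omega}|^2$ with real $a_l$. Let $V_t=\sum_la_lU_{t-l}$, where $U$ is Gaussian with spectral density $f$. Put $A=A(U)$, and let $D$ be the circulant matrix $(a_{(j-l)\bmod m})_{j,l}$, with $a_l=0$ for $l>q$.

The matrix $A(V)$ agrees with $AD$ outside the last $q$ columns, and with $DA$ outside the first $q$ rows. Thus $AD-DA$ has rank at most $2q$. This holds for every Toeplitz matrix, so $AD^T-D^TA$ also has rank at most $2q$. Since $DD^T=D^TD$, it follows that
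$$\mathrm{rank}\{S(V)-D^TS(U)D\}\le8q .$$
By (A.1) and Lemma 2, the expected log-determinants of these two matrices differ by $O(\log(n\kappa))$. Also,
$$\log\det D^TD=\sum_{j=1}^m\log R(2\pi j/m)=m\langle\log R\rangle+O(1).$$
Together with Step 1, this gives (A.12).

*Step 3: stability.* Let $\mathcal K(f,g)$ be the Kullback–Leibler divergence of $N(0,T_n(f))$ from $N(0,T_n(g))$, divided by $n$. The variational formula for entropy and (A.3) give
$$\lambda m|h(f)-h(g)|\le n\mathcal K(f,g)+Cn\lambda^2,\qquad0<\lambda\le1/16 .$$
Optimizing over $\lambda$,
$$|h(f)-h(g)|\le C\{\mathcal K(f,g)^{1/2}+\mathcal K(f,g)\}.\tag{A.13}$$

*Step 4: proof of (A.10).* Given $f$ and $\zeta>0$, Szegő's theorem provides a positive cosine polynomial $R=|a|^2/s_q$ with $\langle Rf-1-\log(Rf)\rangle<\zeta$. This inequality persists in a neighbourhood of $f$, so finitely many $R$ suffice for all of $\mathcal F$. Since $\log\det T_n(Rf)\ge n\langle\log(Rf)\rangle$, we have $\mathcal K(Rf,1)\le\zeta/2$. Apply (A.12) and (A.13), and let $\zeta\to0$.

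*Step 5: proof of (A.11).* Let $\varphi_0,\varphi_1,\dots$ be the orthonormal polynomials for the weight $f$. Put $\mu_n=n^{-1}f\sum_{j<n}|\varphi_j|^2$, so that $\langle\mu_n\rangle=1$. The product of the squared leading coefficients of $\varphi_0,\dots,\varphi_{n-1}$ is $1/\det T_n(f)$. Concavity of the logarithm and Jensen's formula therefore give
$$\langle\log\mu_n\rangle\ge\langle\log f\rangle-n^{-1}\log\det T_n(f)\to0 .$$
By Pinsker's inequality, $\langle|\mu_n-1|\rangle\to0$ uniformly on $\mathcal F$. (For fixed $f$, pointwise convergence almost everywhere is due to Máté et al., 1991.)

Given $\zeta>0$, choose $q$ so that the $q$th Fejér mean $\chi_q$ satisfies $\langle(\chi-\chi_q)^2\rangle\le\zeta^2$ throughout $\mathcal C$. Put $R=1+\tau\chi_q$. Both $R$ and $1+\tau\chi$ lie in $[1-\tau_0,2]$. With constants now depending on $\tau_0$, the formula for the Gaussian divergence and Bessel's inequality give
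$$\begin{aligned}\mathcal K\{(1+\tau\chi)f,Rf\}&\le\frac{C\tau^2}n\big\|T_n(f)^{-1/2}T_n\{(\chi-\chi_q)f\}T_n(f)^{-1/2}\big\|_F^2\\&=\frac{C\tau^2}n\sum_{j,l<n}|\langle(\chi-\chi_q)\varphi_j\bar\varphi_lf\rangle|^2\\&\le C\tau^2\langle(\chi-\chi_q)^2\mu_n\rangle\le C\tau^2\{\zeta^2+o(1)\}.\end{aligned}$$
Also, $|\langle\log R-\log(1+\tau\chi)\rangle|\le C\tau\zeta$. By (A.12) and (A.13), the error in (A.11) is at most $C\tau\{\zeta+o(1)\}+o(n^{-1/2})$. Let $\zeta\to0$. ∎

**Proof of Theorem 1.** Write $X=X^{(i)}$ and $Y=X^{(j)}$. Multiplying either series by a positive constant does not change $r_{ij}$, so rescale to make $E\ell(X)=E\ell(Y)$. With this scaling, define
$$\varrho_{ij}=\psi\{Eb(X,Y)\}.$$

Let $U_\theta=X\cos\theta+Y\sin\theta$. The determinant of $\mathrm{cov}(U_\theta)$ is a trigonometric polynomial that does not vanish at $\theta=0$. Proposition 1 thus applies to $U_\theta$ for all but finitely many $\theta$.

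The positive part of $\ell(U_\theta)$ is jointly integrable in $\theta$ and the data. The last inequality of Lemma 1 gives the same for the negative part. Hence
$$b(X,Y)-Eb(X,Y)=\frac1\pi\int_0^\pi\{\ell(U_\theta)-E\ell(U_\theta)\}\sin2\theta\,d\theta .$$
By Jensen's inequality, $b(X,Y)$ also satisfies the bound (A.3). Since $\psi$ is 2-Lipschitz, Lemma 1 gives
$$|r_{ij}-\varrho_{ij}|\le2|b(X,Y)-Eb(X,Y)|+|\ell(X)-E\ell(X)|+|\ell(Y)-E\ell(Y)| .$$
Chernoff's bound for the three terms proves the inequality for $v\le2$. For $v>2$ the event is empty.

The identity $b(x,-y)=-b(x,y)$ proves the statement about sign symmetry.

Under Condition 3, let $F$ be the covariance matrix of the rescaled pair at one time point. Then $U_\theta$ has variance $w_\theta^TFw_\theta$ and autocorrelation $\gamma$. In case (a),
$$E\ell(U_\theta)=h_\gamma+\log(w_\theta^TFw_\theta),$$
where $h_\gamma$ does not depend on $\theta$. Taking $\theta=0$ and $\pi/2$ gives $F_{11}=F_{22}$. Lemma 1 then gives $\varrho_{ij}=\psi\{\beta(F)\}=\rho_{ij}$.

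In case (b), Proposition 2 and Condition 2 show that the last display holds with a uniform error $O(n^{-21/40})$. Thus $\log(F_{11}/F_{22})$ and $Eb(X,Y)-\beta(F)$ are both of that order, and (A.2) completes the proof. ∎

**Proof of Theorem 2.** In both cases, $|\varrho_{ij}-\rho_{ij}|\le Cn^{-1/2}$. After a change of constants, Theorem 1 gives $\mathrm{pr}(|r_{ij}-\rho_{ij}|\ge v)\le C\exp(-cnv^2)$. A selection error requires $|r_{ij}-\rho_{ij}|\ge v\wedge(k-v)$ for some pair. Take a union bound. ∎

**Proof of Theorem 3.** Suppose laws $P_1,\dots,P_M$ have distinct graphs $G_1,\dots,G_M$, and that their likelihood ratios with respect to a law $P_0$ have second moments at most $H$ under $P_0$. Two applications of the Cauchy–Schwarz inequality give
$$\frac1M\sum_lP_l(\hat G=G_l)\le\frac1M\sum_l\{HP_0(\hat G=G_l)\}^{1/2}\le(H/M)^{1/2}.\tag{A.14}$$
Let $P_0$ have $\Sigma=I$. Let the $M=p(p-1)/2$ alternatives each have a single off-diagonal pair equal to $k$. Whitening in time is a bijection that makes the observations independent, so we may take $H=(1-k^2)^{-n}=p^{C_2+o(1)}$. Then $H/M\to0$. ∎

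**Proof of Theorem 4.** Group the series into $M=\lfloor p/2\rfloor$ mutually independent pairs. Let any remaining series be an independent sequence of random signs.

For $x\in\{-1,1\}^n$, extend $x$ periodically, and apply a uniform cyclic shift and a uniform overall sign. This gives a stationary process. Take two independent copies of it, and let $Q$ be the law of their first $n$ values, averaged over uniform $x$. Let $P$ be the law of two identical strings of $n$ independent signs. The two shifts and the two signs agree with probability $1/(2n)$, so $P\le2nQ$.

Put $P_0=Q^{\otimes M}$, and obtain $P_l$ by replacing the $l$th factor by $P$. Each $P_l$ is a mixture of members of the class whose graph is the $l$th pair alone. Now (A.14) applies with $H=2n$. ∎

**Proof of Theorem 5.** Start from the scaling of Condition 4. By (A.10) and Proposition 2, the scaling that defines $\varrho_{ij}$ multiplies $f_j$ by a number $s$ tending uniformly to 1. Let $F_s(\omega)$ be the real part of the spectral matrix of the rescaled pair. The spectral density of $U_\theta$ is $w_\theta^TF_sw_\theta=g_\theta(1+\tau_{ij}\chi_\theta)$, where
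$$g_\theta=f_i\cos^2\theta+sf_j\sin^2\theta,\qquad\chi_\theta=\chi_{ij}(sf_if_j)^{1/2}\sin2\theta/g_\theta .$$

We have $|\chi_\theta|\le1$, and $\log g_\theta$ lies between $\log f_i$ and $\log(sf_j)$. By convergence in measure and uniform integrability, $g_\theta$ and $\chi_\theta$ depend continuously on $(f_i,f_j,\chi_{ij},s,\theta)$, in the metric (3) and in $L^2$ respectively. For $s\in[1/2,2]$ they therefore range over compact sets, to which Proposition 3 applies.

The value of $\kappa$ for $U_\theta$ is at most $2(1-\tau_0)^{-1}\max(\kappa_i,\kappa_j)$, so the error in Proposition 2 is $o(n^{-1/2})$ in case (b). In both cases, uniformly,
$$E\ell(U_\theta)=h(g_\theta)+\langle\log(1+\tau_{ij}\chi_\theta)\rangle+o(\tau_{ij}+n^{-1/2}).$$
Since $g_\theta=g_{\pi-\theta}$, both $h(g_\theta)$ and $\log g_\theta$ integrate to zero against $\sin2\theta$. Lemma 1 yields
$$Eb(X,Y)=\langle\beta(F_s)\rangle+o(\tau_{ij}+n^{-1/2}).$$
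For every $s>0$ we have $|\beta(F_s)|\le\tau_{ij}$. The derivative bound for (A.2) then gives $|\beta(F_s)-\beta(F_1)|\le\tau_{ij}|\log s|$. Since $\langle\beta(F_1)\rangle=\beta_{ij}$, this proves (4).

For the second statement, define
$$4c_0=\min_{f,g\in\mathcal F,\ \chi\in\mathcal C}\Big\langle\frac{|\chi|(fg)^{1/2}}{f+g}\Big\rangle ,$$
which is positive by compactness. Because $\chi_{ij}$ does not change sign, $|\psi(\beta_{ij})|\ge|\beta_{ij}|\ge4c_0\tau_{ij}$. Moreover,
$$\rho_{ij}=\tau_{ij}\,\frac{\langle\chi_{ij}(f_if_j)^{1/2}\rangle}{(\langle f_i\rangle\langle f_j\rangle)^{1/2}} .$$
Hence $\tau_{ij}=0$ off $G$, and $\tau_{ij}\ge|\rho_{ij}|\ge k$ on $G$. For large $n$ and $p$, (4) gives $|\varrho_{ij}|\ge2c_0k$ on $G$ and $|\varrho_{ij}|\le c_0k/2$ off $G$. By Theorem 1,
$$\mathrm{pr}\{\hat G(c_0k)\ne G\}\le3p^2\exp(-cnc_0^2k^2/4),$$
which tends to 0 when $C_1>8/(cc_0^2)$. ∎

## References

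Bickel, P.J., Levina, E., 2008. Covariance regularization by thresholding. Annals of Statistics 36, 2577–2604.

Cai, T., Liu, W., 2011. Adaptive thresholding for sparse covariance matrix estimation. Journal of the American Statistical Association 106, 672–684.

Chen, X., Xu, M., Wu, W.B., 2013. Covariance and precision matrix estimation for high-dimensional time series. Annals of Statistics 41, 2994–3021.

Davis, H.T., Jones, R.H., 1968. Estimation of the innovation variance of a stationary time series. Journal of the American Statistical Association 63, 141–149.

Ernst, P.A., Shepp, L.A., Wyner, A.J., 2017. Yule's "nonsense correlation" solved! Annals of Statistics 45, 1789–1809.

Gnanadesikan, R., Kettenring, J.R., 1972. Robust estimates, residuals, and outlier detection with multiresponse data. Biometrics 28, 81–124.

Guntuboyina, A., Leeb, H., 2009. Concentration of the spectral measure of large Wishart matrices with dependent entries. Electronic Communications in Probability 14, 334–342.

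Haugh, L.D., 1976. Checking the independence of two covariance-stationary time series: a univariate residual cross-correlation approach. Journal of the American Statistical Association 71, 378–385.

Hong, Y., 1996. Testing for independence between two covariance stationary time series. Biometrika 83, 615–625.

Jiang, B., 2013. Covariance selection by thresholding the sample correlation matrix. Statistics and Probability Letters 83, 2492–2498.

Johansson, K., 2001. Universality of the local spacing distribution in certain ensembles of Hermitian Wigner matrices. Communications in Mathematical Physics 215, 683–705.

Ledoux, M., 2001. The Concentration of Measure Phenomenon. American Mathematical Society, Providence.

Lytova, A., Pastur, L., 2009. Central limit theorem for linear eigenvalue statistics of random matrices with independent entries. Annals of Probability 37, 1778–1840.

Martinsson, P.G., Rokhlin, V., Tygert, M., 2005. A fast algorithm for the inversion of general Toeplitz matrices. Computers and Mathematics with Applications 50, 741–752.

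Máté, A., Nevai, P., Totik, V., 1991. Szegő's extremum problem on the unit circle. Annals of Mathematics 134, 433–453.

Shao, X., 2009. A generalized portmanteau test for independence between two stationary time series. Econometric Theory 25, 195–210.

Shu, H., Nan, B., 2019. Estimation of large covariance and precision matrices from temporally dependent observations. Annals of Statistics 47, 1321–1350.

Simon, B., 2005. Orthogonal Polynomials on the Unit Circle, Part 1. American Mathematical Society, Providence.

Wegner, F., 1981. Bounds on the density of states in disordered systems. Zeitschrift für Physik B 44, 9–15.

Yule, G.U., 1926. Why do we sometimes get nonsense-correlations between time-series? Journal of the Royal Statistical Society 89, 1–63.

Zhang, W., Gao, Z., 2026. Adaptive long-run variance thresholding for sparse covariance estimation in high-dimensional time series. arXiv:2605.14491.

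Zhou, S., 2014. Gemini: graph estimation with matrix variate normal instances. Annals of Statistics 42, 532–562.

Zimmermann, D., 2013. Logarithmic Sobolev inequalities for mollified compactly supported measures. Journal of Functional Analysis 265, 1064–1083.
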